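# Tit-for-Tat and the Missing Piece Syndrome: A Threshold at $6/\pi^2$ for Files with Many Pieces

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the peer-to-peer model of Hajek and Zhu, peers arrive with no pieces, contact each other at random, and leave once they have the whole file. The network is unstable whenever the arrival rate $\lambda$ exceeds the upload rate of the seed. Hajek and Zhu suggested that tit-for-tat might remove this limit, and left open the problem of quantifying its effect. We do so for a model in which a fraction $\beta$ of the contacts is used for two-way trades among the peers that lack at least two pieces, and the seed reserves a fixed positive fraction of its uploads for those peers. For random useful piece selection and files with sufficiently many pieces, there is a sharp threshold at $\beta=6/\pi^2$. Below it, the seed rate needed for stability grows linearly in $\lambda$. Above it, the seed rate needed decays exponentially in $\lambda$, so one fixed seed serves every arrival rate. With a sampled form of rarest first, the exponential decay holds for every $\beta\in(0,1)$, again for sufficiently many pieces. The preference of the seed cannot be dropped. If the seed picks peers uniformly and uniform contacts continue at a positive rate, then no peer selection policy with bounded upload rates is stable at an arrival rate above the seed rate.

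## I. Introduction

A peer-to-peer (P2P) network such as BitTorrent [4] splits a file into pieces and lets the peers that are downloading it serve each other. The aim is for a small seed to support any level of demand. Hajek and Zhu [6] showed that this can fail when peers leave on completion. The network can reach a state in which almost every peer lacks only one piece, the same for all of them. These peers form the *one club*. A peer that obtains the rare piece soon collects the others and leaves, so the seed must serve the club almost alone. This is the *missing piece syndrome*. It makes the network unstable whenever the arrival rate $\lambda$ exceeds the seed rate $U_s$.

Hajek and Zhu asked which of four common mechanisms are effective against the syndrome.

- *Rarest first piece selection* does not raise the stability threshold [6].
- *Network coding* does not raise it either, when peers arrive with no pieces [6].
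- *Dwelling after completion* gives stability at every arrival rate, if each peer stays long enough to upload one more piece on average [15].
- *Tit-for-tat* was left open. It is suggested in [6, Section V-D] that it may give stability for all parameter values, for two reasons. The club would serve new peers more slowly, and holders of the rare piece would upload mostly to other new peers.

This paper analyzes a model of tit-for-tat that has both effects. A fraction $1-\beta$ of the contacts are the uniform random contacts of [6], which play the role of optimistic unchoking. The remaining fraction $\beta$ is used for *trades*, in which two peers swap pieces if each can help the other. A peer that lacks only one piece would leave on receiving it and cannot be made to reciprocate. Trading partners are therefore drawn from the peers that lack at least two pieces, called *traders*. The seed directs a fraction $\theta$ of its uploads to traders. No peer dwells, and no peer declines a useful piece that it is offered.

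The main result concerns fixed $\theta\in(0,1)$ and a sufficiently large number of pieces. Under random useful piece selection, the seed rate needed for stability is $\Theta(\lambda)$ if $\beta<6/\pi^2\approx0.608$, and is $e^{-\Theta(\lambda)}$ as $\lambda\to\infty$ if $\beta>6/\pi^2$. In the second case one seed rate suffices for all $\lambda$, although nobody uses any information about which pieces are rare. Under sampled rarest first selection, the second conclusion holds for every $\beta\in(0,1)$. For $\theta=0$, by contrast, the threshold stays at $\lambda=U_s$.

Section II gives the model and the main proposition. Section III reduces stability to a property of the network with an infinite one club, and Section IV studies the fluid limit of that network. The two parts of the proposition are proved in Sections V and VI, using two lemmas proved in the appendix. Section VII extends the negative result for $\theta=0$ to general peer selection policies and discusses the scope of the model.

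The closest earlier work on tit-for-tat is that of Khan, Moharrami and Subramanian [7]. They draw trading partners uniformly from all peers, and show that under work-conserving piece selection neither strict nor relaxed tit-for-tat prevents instability. Bilgen and Wagner [2] observed the syndrome in simulations of a BitTorrent-like protocol.

Seeds that favor new peers were studied by de Souza e Silva et al. [5]. They used a queueing approximation with an infinite one club, and also proposed throttling the uploads of nearly complete peers and shielding newcomers. Westphal [14] combined such a seed with a fountain code. The throughput formulas in these two papers are proportional to the seed rate.

Stability at all arrival rates without dwelling has been proved for protocols that estimate piece or group frequencies and withhold transfers accordingly. See [7], [12], [13], and [2] for two pieces. We know of no earlier proof that tit-for-tat, with a seed that favors traders, achieves it. Fluid equations for piece exchange were introduced by Massoulié and Vojnović [11], for peers that each receive a piece on arrival.

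## II. Model formulation and main result

The parameters are integers $K\ge3$ and $d\ge0$, rates $\lambda,U_s>0$, and fractions $\beta\in(0,1)$ and $\theta\in[0,1)$. Put $\mu=1-\beta$, which fixes the unit of time.

- The set of pieces is $\mathcal F=\{1,\dots,K\}$. The *type* of a peer is the proper subset $A$ of $\mathcal F$ that it holds, and $A^c=\mathcal F\setminus A$.
- The state is $\mathbf x=(x_A)$, where $x_A$ is the number of type $A$ peers. The number of peers is $N$.
- A *trader* is a peer with at most $K-2$ pieces. The number of traders is $M$.
- *Arrivals.* Peers arrive with no pieces, as a Poisson process of rate $\lambda$.
- *Random contacts.* At rate $\mu$, each peer picks one of the $N$ peers uniformly and downloads a useful piece from it, if there is one.
- *Trades.* Each unordered pair of traders meets at rate $\beta/M$. Write $A\parallel B$ if neither set contains the other. If the two types satisfy $A\parallel B$, each trader downloads one useful piece from the other. Otherwise nothing happens.
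- *Seed.* At rate $U_s$ the seed uploads a useful piece. With probability $\theta$ the target is a uniformly chosen trader, if there is one. Otherwise it is a uniformly chosen peer.
- *Piece selection.* For each download, $d$ peers are sampled uniformly with replacement. The piece is chosen uniformly from the useful pieces held by the fewest sampled peers. Thus $d=0$ is *random useful* selection and $d\ge1$ is *sampled rarest first*.
- *Departures.* Downloads are instantaneous, and a peer leaves as soon as it has all $K$ pieces.

Each peer uploads at rate at most one, and downloads from other peers at rate at most one. The model of [6] corresponds to $\beta=\theta=d=0$. The Markov process is irreducible, because the seed can give any useful piece to any peer.

Call the network *stable* if the process is positive recurrent and $N$ has finite mean in equilibrium. Call it *unstable* if the process is transient and $N\to\infty$ with probability one. The main result is the following.

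**Proposition II.1.** *Fix $\beta,\theta\in(0,1)$ and $d\ge0$.*

*(i) Suppose $d=0$ and $\beta<6/\pi^2$. For every sufficiently large $K$ there is $c>0$ such that the network is unstable whenever $U_s\le c\lambda$.*

*(ii) Suppose either that $d=0$ and $\beta>6/\pi^2$, or that $d\ge1$. For every sufficiently large $K$ there are $C,c>0$ such that the network is stable whenever $U_s\ge Ce^{-c\lambda}$.*

*Neither the constants nor the required size of $K$ depend on $\lambda$ or $U_s$.*

The next proposition shows that both parts give the right dependence on $\lambda$.

**Proposition II.2.** *For all parameter values, the network is stable if $U_s>\lambda/(1-\theta)$. There is $C$, depending only on $K$ and $\beta$, such that it is unstable if $U_s<\lambda e^{-C(\lambda+1)}$.*

We end this section with the intuition behind the constant $6/\pi^2$. Suppose there is a huge one club lacking piece one. As in [6], call the other peers *young*, and call a young peer *infected* if it has piece one. Club members do not trade, so the size of the club does not dilute the meetings among the roughly $\lambda K$ traders.

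Say that a trader is at stage $a$ if it holds $aK$ pieces. Suppose collections look like independent random sets. Then an infected trader at stage $b$ has about $Kb(1-a)$ pieces useful to a trader at stage $a$, and piece one is one of them. While it moves from stage $b$ to $b+db$, it meets about $\beta K\,da\,db$ traders with stages in $(a,a+da)$. It infects $\beta\,da\,db/(b(1-a))$ of them. New infections are therefore spread over stages in proportion to $da/(1-a)$, and each generation exceeds the previous one by the factor

$$R=\beta\int_0^1\frac{da}{1-a}\int_a^1\frac{db}{b}=\beta\,\frac{\pi^2}{6}.\tag{1}$$

If $R<1$, the infection does not sustain itself, and the club is served at a rate proportional to $U_s$. If $R>1$, a positive fraction of the traders become infected. Their random contacts then drain the club at a rate of order $\lambda K$, which exceeds $\lambda$. The seed is needed only to restart the infection, which dies out exponentially rarely.

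The main difficulty is to justify the assumption of random sets. The other $K-1$ pieces are copied by the same process, and their symmetry might also break. Section IV shows that it does not.

## III. A criterion for stability

Let $H=\mathcal F\setminus\{1\}$ be the type of the one club. Fix the numbers $\mathbf y=(y_A:A\ne H)$ of young peers and let $x_H\to\infty$. Every transition rate converges. The limit is the *young process*, which evolves as follows.

- Arrivals and trades occur as before.
- At rate $\mu$, each young peer of type $A$ downloads a uniformly chosen piece of $H\setminus A$ from the club.
- At rate $\mu$, each infected peer uploads piece one to the club.
- If $M>0$, the seed uploads to a uniformly chosen trader at rate $\theta U_s$. Its other uploads go to the club.
- A download selects a uniformly chosen useful piece, except that for $d\ge1$ piece one is selected whenever it is useful.

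A young peer has departed or joined the club after at most $K-1$ downloads from the club. As in [6], the number $Y$ of young peers is therefore at most the number $Y^*$ of customers in an $M/GI/\infty$ queue with the same arrivals and Gamma$(K-1,\mu)$ service times. Hence the young process returns to the empty state in finite mean time and has a unique equilibrium. In equilibrium, $Y$ is dominated by a Poisson variable of mean $\lambda K/\mu$.

Let $I$ be the number of infected peers. Let $\Gamma$ be the equilibrium rate of all downloads of piece one, including those by the club. Then

$$(1-\theta)U_s+\mu E[I]\le\Gamma\le U_s+E[I].\tag{2}$$

**Proposition III.1.** *The network is unstable if $\Gamma<\lambda$ and stable if $\Gamma>\lambda$.*

For the first part we divide time into cycles. Start the network with $n$ one-club peers and no others. Let $J$ count arrivals and downloads. The *cycle* ends the first time, after the first arrival, that there are no young peers. If $J$ reaches $n/4$ by then, the cycle is *aborted* at that moment. Let $\xi_n$ be the change in the size of the club over the cycle, so that $|\xi_n|\le J$.

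During the cycle at least half of the peers are in the club. So $Y$ is dominated by an $M/GI/\infty$ queue with Gamma$(K-1,\mu/2)$ service times, and the cycle ends within the first busy cycle of that queue. Also, $J$ is at most $K+1$ times the number of arrivals, plus the number of uploads by the seed and by young peers. Those uploads have intensity at most $U_s+Y$. By Lemma VIII.1, every moment of $J$ and of the cycle length is bounded uniformly in $n$.

**Lemma III.2.** *Suppose there is $\alpha>0$ such that, for all large $n$ and whichever piece the club lacks, the mean of $\xi_n$ given the past is at least $\alpha$. Then $N\to\infty$ with probability one.*

**Proof.** Let $f=1$ if the cycle is aborted and $f=1/(n+\xi_n)$ otherwise. In the second case,
$$f\le \frac1n-\frac{\xi_n}{n^2}+\frac{2\xi_n^2}{n^3}.$$
The moment bounds give $E[f]\le 1/n-\alpha/n^2+O(n^{-3})$, which is at most $1/n$ for all $n$ beyond some $n_0$.

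Let $L\ge n_0$, and run successive cycles from a club of size $4L$. By optional stopping, the probability that some cycle is aborted or ends with at most $2L$ club members is at most $1/2$. If this does not happen, then $N>L$ forever.

From any state with $N\le L$, a state with $4L$ one-club peers and no others is reached by the following bounded sequence of transitions. The seed serves everyone present. One peer arrives and gets $K-1$ pieces from the seed. Then $4L-1$ further peers arrive, and each copies those pieces by random contacts. Along this sequence the desired transitions have intensity bounded below, and the total intensity is bounded above.

So whenever $N\le L$, the conditional probability that eventually $N>L$ forever is bounded away from zero. By Lévy's zero-one law, that event has probability one. Since $L$ is arbitrary, the lemma follows. $\square$

**Proof of Proposition III.1.** Suppose $\Gamma<\lambda$. As $n\to\infty$, the cycle converges in distribution to a regeneration cycle of the young process. Over such a cycle, the club grows by the number of arrivals minus the number of downloads of piece one. By uniform integrability, $E[\xi_n]$ converges to $\lambda-\Gamma$ times the mean cycle length. Lemma III.2 gives instability.

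Now suppose $\Gamma>\lambda$. We use the number of downloads still needed, $V(\mathbf x)=\sum_A(K-|A|)x_A$, as a potential function, as in [14]. Let $\Delta=N-\max_Ax_A$. Of any two distinct types, at least one can help the other. So random contacts produce downloads at rate at least
$$\frac{\mu}{2N}\sum_Ax_A(N-x_A)\ge\frac{\mu\Delta}{2}.$$
If $\Delta>\Delta_0:=2(2K+1)\lambda/\mu$, the mean change of $V$ at the next transition is therefore at most $-1/2$.

If $\Delta\le\Delta_0$, then all but at most $\Delta_0$ peers have a common type $G$. There are finitely many choices for $G$ and for the types of the other peers. Fix one, and let $x_G\to\infty$. The transition rates again converge.

Let $D_T$ be the number of downloads by time $T$. When $k$ peers are not of type $G$, the total transition rate is at most $\lambda+U_s+2k$, and a transition increases $k$ by at most one. By comparison with a linear birth process, the moments of $D_T$ are bounded uniformly in $x_G$. Thus $E[D_T]$ converges to its value for the limit process. There are two cases.

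- If $|G|=K-1$, the limit is the young process, up to relabeling. Every arriving peer downloads all the pieces of $G$. Hence $\liminf_T E[D_T]/T\ge(K-1)\lambda+\Gamma>K\lambda$.
- If $|G|\le K-2$, then in the limit the seed creates peers whose type strictly contains $G$, at rate $U_s$. These peers meet only type $G$ peers and are never picked by the seed, so they never leave. Each uploads at rate $\mu$. Hence $E[D_T]\ge\mu U_sT^2/2$.

Choose one $T$ such that $E[D_T]\ge K\lambda T+1$ for all of these limit processes. Then for all but finitely many states with $\Delta\le\Delta_0$, the mean change of $V$ over time $T$ is at most $-1/2$.

Sample the network at the next transition when $\Delta>\Delta_0$, and after time $T$ otherwise. Let $V_j$ be the sampled values of $V$. Their increments have bounded second moments, so outside a finite set of states
$$E[V_{j+1}^2-V_j^2\mid\text{past}]\le-V_j/2.$$
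The mean of $\int(1+V)\,dt$ over one sampling interval is at most a constant times $1+V_j$. Summing, this integral has finite mean between successive visits of the sampled chain to the finite set. So the long-run time average of $V$ is finite. The process is irreducible and $N\le V$, so the network is stable. $\square$

**Proof of Proposition II.2.** The first statement follows from (2) and Proposition III.1.

For the second, let $\chi$ be the time since $Y^*$ was last zero, in equilibrium. Infected peers can be present only if the seed has uploaded during that time. The clock of the seed is independent of $Y^*$, so $E[I]\le U_sE[Y^*\chi]$. By the Cauchy–Schwarz inequality and Lemma VIII.1 with $r=3$, we have $1+E[Y^*\chi]\le e^{C(\lambda+1)}$. Hence $\Gamma\le U_se^{C(\lambda+1)}$ by (2). $\square$

## IV. The traders at large arrival rates

### A. Fluid paths

Fix $\beta,\theta\in(0,1)$ and $d$. By Proposition II.2, we need only consider the case
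$$u:=\theta U_s/\lambda\le\bar u:=\theta/(1-\theta).$$
In the young process the traders form a Markov process by themselves. From now on, sums over types run over trader types.

For a vector $z(t)=(z_A(t))$, let $m(t)=\sum_Az_A(t)$ and $\pi_t=z(t)/m(t)$. Let $h_i(A,B)$ be the probability, in the young process, that a type $A$ peer selects piece $i$ from a source holding $B$. Define
$$a_t(A,i)=\mu\,h_i(A,H)+\frac{u}{m(t)}h_i(A,\mathcal F)+\beta\sum_{B\parallel A}\pi_t(B)h_i(A,B).$$
A *fluid path* with parameter $u\in[0,\bar u]$ is a bounded nonnegative solution of
$$\dot z_A=\mathbf 1_{\{A=\emptyset\}}+\sum_{i\in A}z_{A\setminus\{i\}}\,a_t(A\setminus\{i\},i)-z_A\sum_{i\notin A}a_t(A,i)\tag{3}$$
that is defined for all $t\in\mathbb R$ and has $m(t)\ge1/2$. A fluid path need not be constant or symmetric. Let $\mathcal Z$ be the set of all pairs $(u,z(0))$ arising from fluid paths. The following lemma is proved in the appendix.

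**Lemma IV.1.** *Fix $K\ge2\bar u+1$. The set $\mathcal Z$ is compact. Let $\mathbf y$ be the equilibrium vector of trader counts. For each $\epsilon>0$ there is $c>0$ such that, for all large $\lambda$ and all $u\le\bar u$, the pair $(u,\mathbf y/\lambda)$ is within $\ell^1$ distance $\epsilon$ of $\mathcal Z$ with probability at least $1-e^{-c\lambda}$.*

Given a fluid path, a *tagged trader* born at time $s$ starts with no pieces. At age $\tau$ it has type $A_\tau$ and acquires piece $i$ at rate $a_{s+\tau}(A_\tau,i)$. It stops being a trader at the age $\zeta$ at which it has $K-1$ pieces. Its meetings occur at rate $\beta$, with a partner drawn from $\pi_{s+\tau}$. Its downloads from the club occur at rate $\mu$, so a Chernoff bound gives

$$P\{\zeta>\tau\}\le e^{1-\mu\tau/K}.\tag{4}$$

Regard (3) as a linear equation with given coefficients. The influence of the distant past vanishes by (4), so

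$$z_A(t)=\int_0^\infty P\{\text{the trader born at }t-\tau\text{ has type }A\text{ at age }\tau\}\,d\tau.\tag{5}$$

The jump rate of a tagged trader lies between $\mu$ and $1+2\bar u$. Hence $(K-1)/(1+2\bar u)\le m(t)\le K/\mu$. In particular, the seed serves a tagged trader at rate $O(1/K)$.

The club supplies each missing piece of $H$ at rate at least $\mu/K$. We can therefore give the pieces of $H$ independent exponential clocks of rate $\mu/K$, in such a way that the set $Z_\tau$ of pieces whose clocks have rung by age $\tau$ satisfies

$$Z_\tau\subset A_\tau\quad\text{for }\tau<\zeta.\tag{6}$$

Each piece of $H$ lies in $Z_{bK}$ with probability $p(b)=1-e^{-\mu b}$. Note that $p(b)>\mu b/2$ for $0<b\le1$.

We also allow a tagged trader to receive piece one as a *gift* at one deterministic age. Both (4) and (6) remain true, and the two lemmas below cover this case.

In the rest of this section and in Sections V and VI, $o(\cdot)$ and $O(\cdot)$ refer to $K\to\infty$. They are uniform over fluid paths, times, gift ages and sets of pieces. They may depend on numbers declared to be fixed. An event is *negligible* if its probability is $O(K^{-r})$ for every $r$.

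### B. Traders advance at unit speed

**Lemma IV.2.** *Outside a negligible event, $\big||A_\tau|-\tau\big|\le K^{3/4}$ for all $\tau\le\zeta$. Consequently $m(t)=K+o(K)$. Also, $\pi_t$ is within $o(1)$, in total variation, of the law of the type at time $t$ of a tagged trader with no gift whose age is uniform on $(0,K)$.*

**Proof.** Let $L=K^{2/3}$, and call a type *late* if it lacks fewer than $L$ pieces. A meeting with a type $B$ partner fails if $B\subset A_\tau$ or $A_\tau\subset B$. Up to age $\min\{\zeta,2K\}$, every failure is of one of four kinds.

1. *The tagged trader is late or has age less than $L$.* Outside a negligible event, this holds for a total time of at most $L+2L/\mu$.

2. *The partner is late.* The mass present at some time in $[s,s+2K]$ is $m(s)+2K=O(K)$. Each unit of mass is late for a mean time of at most $L/\mu$. Since $m$ is of order $K$, we get $\int_s^{s+2K}\pi_t\{\text{late}\}\,dt=O(L)$.

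3. *$B\subset A_\tau$, and $A_\tau$ is not late.* By (5) and (6), every $A$ that is not late satisfies
$$\pi_t\{B:B\subset A\}\le\frac1{m(t)}\int_0^\infty e^{-\mu\tau(L-1)/K}d\tau=O(1/L).$$

4. *$A_\tau\subset B$, where $\tau\ge L$ and $B$ is not late.* For each such $B$ and $\tau$, (6) bounds the probability by $e^{-\mu L(L-1)/K}$. So the event that a failure of this kind occurs is negligible.

Outside a negligible event, failures of the first three kinds have integrated intensity $O(L)$. By Poisson tail bounds, the following then hold outside a negligible event. There are $O(L)$ failures and at most $L$ downloads from the seed. The club downloads and the meetings, which together form a Poisson process of rate one, stay within $L$ of their mean up to age $2K$.

Thus $|A_\tau|=\tau+O(L)$ up to age $\min\{\zeta,2K\}$, and this forces $\zeta<2K$. The remaining statements follow from (4) and (5). $\square$

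### C. Pieces are spread evenly

**Lemma IV.3.** *Let $d=0$ and fix $b\in(0,1)$. Then $|A_{bK}\cap S|=b|S|+o(K)$ in probability, uniformly over $S\subset\mathcal F$.*

The proof compares the rates at which a trader collects two large sets of pieces. We first show that the ratio of these rates is bounded. We then show that any bound $r$ can be improved to $\mu+\beta r$. The second step is in the spirit of Birkhoff's contraction of ratios [3].

**Proof.** For $T\subset A^c$, let
$$q_t(A,T)=\sum_{B\parallel A}\pi_t(B)\frac{|B\cap T|}{|B\setminus A|}.$$
For fixed $\delta>0$ and $|A^c|\ge\delta K$, a type $A$ trader acquires pieces of $T$ at rate

$$\mu\frac{|T|}{|A^c|}+\beta q_t(A,T)+O(1/K).\tag{7}$$

Let $B_b$ be the type at time $t$ of a tagged trader of age $bK$. For fixed $b\in(0,1)$ and $|A^c|\ge\delta K$, (6) and Lemma IV.2 give

$$|B_b\setminus A|\ge\mu b|A^c|/2\quad\text{with probability }1-o(1).\tag{8}$$

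*Step 1. There is $C_0$, depending only on $\beta$, such that for each fixed $\delta>0$,*

$$q_t(A,T)\le C_0\frac{|T|}{|A^c|}+o(1)\quad\text{whenever }|A^c|\ge\delta K.\tag{9}$$

By Lemma IV.2, (8) and dominated convergence,
$$q_t(A,T)\le\int_0^1\min\Big\{1,\frac{2E|B_b\cap T|}{\mu b|A^c|}\Big\}\,db+o(1).$$
For fixed $\sigma>0$, define
$$f(\sigma)=\limsup_{K\to\infty}\ \sup\{q_t(A,T):|A|\le K/2,\ T\subset A^c,\ |T|\le\sigma K\},$$
where the supremum is also over fluid paths and times. Then $f(\sigma)\le1$.

Let $\eta=\mu/8$ and $|T|\le\sigma K$. Outside a negligible event, a trader of age at most $\eta K$ has at most $K/2$ pieces. So (7) gives
$$E|B_b\cap T|\le bK(2\sigma+f(\sigma)+o(1)),$$
uniformly in $b\le\eta$. For $b>\eta$, use $|B_b\cap T|\le\sigma K$. Therefore

$$q_t(A,T)\le\frac{2K}{\mu|A^c|}\Big[\eta\big(2\sigma+f(\sigma)\big)+\sigma\log\frac1\eta\Big]+o(1).\tag{10}$$

Applied to $|A|\le K/2$, this yields
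$$f(\sigma)\le\sigma+\frac{f(\sigma)}2+\frac{4\sigma}\mu\log\frac1\eta.$$
So $f(\sigma)$ is at most a constant times $\sigma$. Substituting this in (10), and letting $\sigma$ range over an arbitrarily fine finite grid, proves (9).

*Step 2. A bound on ratios of rates gives a bound on ratios of densities.* Define
$$\rho(B,S)=\frac{|B\cap S|}{|S|},\qquad\psi_t(A,T)=\frac{|A^c|}{|T|}q_t(A,T),\qquad g_t=\mu+\beta\psi_t.$$
Call $r\ge1$ *admissible* if, for each fixed $\delta>0$,
$$g_t(A,T)\le r\,g_t(A,T')+o(1)\quad\text{whenever }T,T'\subset A^c\text{ and }|T|,|T'|\ge\delta K.$$
For such sets and large $K$, Step 1 gives $\mu\le g_t\le C_1:=C_0+2$. So $C_1/\mu$ is admissible.

Suppose $r$ is admissible. We claim that for fixed $b\in(0,1)$ and $\delta>0$,

$$\rho(A_{bK},S)\le r\rho(A_{bK},S')+o(1)\ \text{ in probability, whenever }|S|,|S'|\ge\delta K.\tag{11}$$

To see this, let
$$\Phi_\tau(S)=\int_0^\tau\frac{g_{s+w}(A_w,S\setminus A_w)}{|A_w^c|}\,dw.$$
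Fix $\delta'$ with $0<\delta'<\delta e^{-2C_1/(1-b)}$. Stop at age $bK$, or earlier if $|S\setminus A_\tau|$ falls below $\delta'K$. Until then, the jumps of $\log|S\setminus A_\tau|$ have size $O(1/K)$ and bounded rate. By (7), the process
$$\log\frac{|S\setminus A_\tau|}{|S|}+\Phi_\tau(S)$$
differs by $O(1/K)$ from a mean zero martingale of variance $O(1/K)$. Its maximum absolute value therefore tends to zero in probability.

By Lemma IV.2, $|A_\tau^c|\ge(1-b)K/2$ up to age $bK$, outside a negligible event. Then $\Phi_\tau(S)\le2C_1/(1-b)$. By the choice of $\delta'$, early stopping has probability $o(1)$. Hence
$$\rho(A_{bK},S)=1-e^{-\Phi_{bK}(S)}+o(1)\quad\text{in probability},$$
and likewise for $S'$. Admissibility gives $\Phi_{bK}(S)\le r\Phi_{bK}(S')+o(1)$ with probability $1-o(1)$. Since $1-e^{-rx}\le r(1-e^{-x})$ for $x\ge0$, (11) follows.

*Step 3. If $r$ is admissible, so is $\mu+\beta r$.* We have
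$$\psi_t(A,T)=\sum_{B\parallel A}\pi_t(B)\frac{\rho(B,T)}{\rho(B,A^c)}.$$
Let $T,T'\subset A^c$ have at least $\delta K$ elements. The ratios in the sum are at most $1/\delta$, and (8) bounds their denominators from below. Apply (11) to $B_b$, for the pairs $(T,T')$ and $(T,A^c)$. Integrating over $b$ by Lemma IV.2 gives
$$\psi_t(A,T)\le rx+o(1),\qquad\text{where }x=\min\{1,\psi_t(A,T')\}.$$
Since $\mu+\beta=1$,
$$(\mu+\beta r)(\mu+\beta x)-(\mu+\beta rx)=\mu\beta(r-1)(1-x)\ge0.$$
Thus $g_t(A,T)\le(\mu+\beta r)g_t(A,T')+o(1)$, as required.

Step 3 multiplies $r-1$ by $\beta<1$, so every $r>1$ is admissible. Apply (11) with one of the two sets equal to $\mathcal F$, for which $\rho(A_{bK},\mathcal F)=b+o(1)$ in probability. This proves the lemma for $|S|\ge\delta K$. For smaller sets the error is at most $\delta K$, and $\delta$ is arbitrary. $\square$

## V. Proof of instability if $\beta<6/\pi^2$

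This section proves Proposition II.1(i). Assume that $d=0$ and $R=\beta\pi^2/6<1$.

**Lemma V.1.** *For large $K$, every fluid path with $u=0$ has $z_B\equiv0$ for all $B$ containing piece one.*

**Proof.** Fix $\delta\in(0,1/4)$, to be chosen below. For the given path, let $\Lambda'$ be the supremum of $|A^c|\,a_t(A,1)$ over all $t$ and all trader types $A$ without piece one. Let $\Lambda$ be the same supremum restricted to $|A^c|\ge\delta K$. Both are finite. By (5), it suffices to show that $\Lambda'=0$.

Fix $t$, and $A$ with $1\notin A$. Since $u=0$,
$$a_t(A,1)\le\beta\sum_{B\ni1}\frac{\pi_t(B)}{|B\setminus A|}.$$
Use (5), and split according to the age $\sigma$ at which the trader born at $t-\tau$ acquired piece one. This gives

$$|A^c|a_t(A,1)\le\frac{\beta}{m(t)}\int_0^\infty\!\!\int_0^\tau E\Big[a_{t-\tau+\sigma}(B_{\sigma-},1)\frac{|A^c|}{|B_\tau\setminus A|};\ \zeta>\tau\Big]d\sigma\,d\tau.\tag{12}$$

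Here $B_\tau$ denotes the type at age $\tau$ of a tagged trader born at $t-\tau$ that receives a gift at age $\sigma$.

Let $j=|B_{\sigma-}^c|$. The first factor in the expectation is always at most $\Lambda'/j$, and is at most $\Lambda/j$ if $j\ge\delta K$. By (6), the second factor is at most
$$X_\tau:=\frac{|A^c|}{1+|Z_\tau\setminus A|},$$
which is nonincreasing in $\tau$ and at most $K$. If $\nu$ is binomial with parameters $n-1$ and $p$, then
$$E\frac1{(1+\nu)^2}\le E\frac2{(1+\nu)(2+\nu)}\le\frac2{n(n+1)p^2}.$$
Hence

$$E[X_{bK}^2]\le2/p(b)^2.\tag{13}$$

We bound separately the parts of (12) with $j\ge\delta K$ and with $j<\delta K$.

*Early infections, $j\ge\delta K$.* Put $\sigma=aK$ and $\tau=bK$. This part is at most
$$\frac{\beta K\Lambda}{m(t)}\int_0^\infty\!\!\int_0^bE\Big[\frac Kj\,\frac{|A^c|}{|B_{bK}\setminus A|};\ j\ge\delta K,\ \zeta>bK\Big]da\,db.$$
By (4) and (13), the integrand is at most $\sqrt2\,e^{(1-\mu b)/2}/(\delta p(b))$. This bound is integrable over $0<a<b<\infty$ and does not depend on $K$. So we may take upper limits inside the integral.

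For $b>1$ the integrand tends to zero. For $a<b<1$, Lemma IV.2 gives $K/j\to1/(1-a)$ in probability. By (13), the upper limit of the integrand is then at most $3/(\mu b(1-a))$, whatever $A$ is.

If $|A^c|\ge\delta K$, Lemma IV.3 with $S=A^c$ also gives $|A^c|/|B_{bK}\setminus A|\to1/b$ in probability. Uniform integrability follows from (13), so the upper limit is at most $1/(b(1-a))$.

By (1), for large $K$ this part of (12) is at most $3\Lambda/\mu$ for every $A$. It is at most $(R+o(1))\Lambda$ if $|A^c|\ge\delta K$.

*Late infections, $j<\delta K$.* Put $w=\tau-\sigma$. The event $\zeta>\tau$ requires fewer than $j$ club downloads between ages $\sigma$ and $\tau$. Let $\nu_w$ be a Poisson variable of mean $\mu w$. Since $X_\tau\le X_\sigma$, this part is at most

$$\frac{\beta\Lambda'}{m(t)}\int_0^\infty E\Big[\sum_{\nu_w<j<\delta K}\frac{n_j(t-w)}{j}\Big]dw.\tag{14}$$

Here
$$n_j(s)=\int_0^\infty E[X_\sigma;\ \zeta>\sigma,\ |B_\sigma^c|=j]\,d\sigma,$$
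where the trader in the integrand is born at $s-\sigma$ and has no gift.

Let $k\le\delta K$. Outside a negligible event, a trader that lacks at most $k$ pieces has age between $K-k-K^{3/4}$ and $K+K^{3/4}$. At those ages, (13) gives $E[X_\sigma]\le6/\mu$. All other ages together contribute $o(1)$, by Lemma IV.2, (4) and the bound $X_\sigma\le K$. Thus
$$\sum_{j\le k}n_j(s)\le\frac6\mu\big(k+3K^{3/4}\big).$$
Summation by parts gives, for $1\le l<\delta K$,
$$\sum_{l\le j<\delta K}\frac{n_j(s)}j\le\frac6\mu\Big(1+\frac{3K^{3/4}}l+\log\frac{\delta K}l\Big).$$
Also, $\int_0^\infty P\{\nu_w=l-1\}\,dw=1/\mu$. Summing over $l$, the integral in (14) is at most $(6/\mu^2)(2\delta K+o(K))$. For large $K$, this part of (12) is therefore at most $\epsilon\Lambda'$, where $\epsilon=13\delta/\mu^2$.

Combining the two parts,
$$\Lambda\le(R+o(1))\Lambda+\epsilon\Lambda',\qquad\Lambda'\le\frac3\mu\Lambda+\epsilon\Lambda'.$$
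Choose $\delta$ so small that $\epsilon\le1/2$ and $R+6\epsilon/\mu<1$. The second inequality gives $\Lambda'\le6\Lambda/\mu$. For large $K$ the first then forces $\Lambda=0$, so $\Lambda'=0$. $\square$

We now complete the proof of Proposition II.1(i). Fix a large $K$, and let $I'$ be the number of infected traders. Infected peers with $K-1$ pieces are created at rate at most $U_s+2I'$, and each leaves at rate $\mu$. So $\mu E[I-I']\le U_s+2E[I']$, and (2) gives
$$\Gamma\le\frac3\mu\big(U_s+E[I']\big).$$

Let $\epsilon_0=\mu/18$. By Lemma V.1 and the compactness of $\mathcal Z$, there is $u_0\in(0,\bar u]$ such that $\sum_{B\ni1}z_B\le\epsilon_0$ for all $(u,z)\in\mathcal Z$ with $u\le2u_0$. Apply Lemma IV.1 with tolerance $\min\{\epsilon_0,u_0\}$, and use the Poisson bound on $Y$ for the exceptional event. This gives $\lambda_0$ such that $E[I']\le3\epsilon_0\lambda$ whenever $\lambda\ge\lambda_0$ and $\theta U_s\le u_0\lambda$. If also $U_s<\mu\lambda/6$, then $\Gamma<\lambda$ and the network is unstable.

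For $\lambda<\lambda_0$, Proposition II.2 gives instability when $U_s<\lambda e^{-C(\lambda_0+1)}$. This proves Proposition II.1(i).

## VI. Proof of stability if $\beta>6/\pi^2$, or under rarest first

This section proves Proposition II.1(ii). We give each infected trader a value that measures its future offspring, and show that the total value tends to grow until it is of order $\lambda K$.

Fix $\delta\in(0,1/4)$, and define
$$\ell(k)=\max\{k,\delta K\},\qquad v(k)=\sum_{\ell(k)\le j<(1-\delta)K}\frac1j,\qquad W=\sum_{B\ni1}v(|B|)\,y_B.$$
For large $K$,
$$0\le v\le\bar v:=1+\log(1/\delta),\qquad 0\le v(k)-v(k+1)\le1/\ell(k).$$
Call $B$ *active* if $1\in B$ and $|B|<(1-\delta)K$. Only active types contribute to $W$. Let
$$\kappa(A,B)=\begin{cases}\ell(|B|)/\max\{|B\setminus A|,\delta^2K\}&\text{if }d=0,\\ \delta^{-2}&\text{if }d\ge1.\end{cases}$$
In both cases $\kappa\le\delta^{-2}$. Suppose $K\ge\delta^{-3}$, $1\in B\setminus A$ and $A\not\subset B$. Then a meeting of types $A$ and $B$ infects the type $A$ trader with probability at least $\kappa(A,B)/\ell(|B|)$.

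For a distribution $\pi$ on trader types, let
$$\Psi(B,\pi)=\beta\sum_{A\not\subset B}\pi(A)\,v(|A|+1)\,\kappa(A,B).$$

**Lemma VI.1.** *Under the hypotheses of Proposition II.1(ii), there are $\delta\in(0,1/4)$ and $\epsilon\in(0,1)$ such that, for all large $K$, $\Psi(B,\pi_t)\ge1+5\epsilon$ for every fluid path, every $t$ and every active $B$.*

**Proof.** Fix $a\in(\delta,1-\delta)$, and let $A$ be the type of a tagged trader of age $aK$. Since $|B^c|>\delta K$, (6) gives $A\not\subset B$ with probability $1-o(1)$. By Lemma IV.2, $v(|A|+1)\to\log((1-\delta)/a)$ in probability.

Suppose $d=0$. Lemma IV.3 with $S=B$ gives $|B\setminus A|=(1-a)|B|+o(K)$ in probability. Since $(1-a)\ell(|B|)\ge\delta^2K$, it follows that $\kappa(A,B)\ge1/(1-a)-o(1)$ in probability. By Lemma IV.2,
$$\Psi(B,\pi_t)\ge\beta\int_\delta^{1-\delta}\frac{\log((1-\delta)/a)}{1-a}\,da-o(1).$$
The integral tends to $\pi^2/6$ as $\delta\to0$, and $\beta\pi^2/6>1$.

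If $d\ge1$, the factor $1/(1-a)$ is replaced by $\delta^{-2}$, and the integral tends to infinity as $\delta\to0$. $\square$

Fix these $\delta$ and $\epsilon$. Choose $\gamma>0$ so that
$$e^{\gamma\bar v}\le2\qquad\text{and}\qquad e^{-\gamma\bar v}(1+3\epsilon)-e^\gamma(1+\epsilon)\ge\epsilon.$$
None of these constants depends on $K$. Now fix a large $K$, and assume $U_s\le\lambda/(1-\theta)$.

Call a state *good* if $M\ge\lambda K/2$ and the empirical distribution $\pi$ of the trader types satisfies $\Psi(B,\pi)\ge1+4\epsilon$ for every active $B$. By Lemmas IV.1, IV.2 and VI.1, there is $c>0$ such that, for large $\lambda$, the equilibrium state is good with probability at least $1-e^{-c\lambda}$.

Let $W^*=\epsilon\delta^2\lambda K/2$, and let $\Omega$ be the set of good states with $W\le W^*$. Put
$$L=\sum_{B\text{ active}}\frac{y_B}{\ell(|B|)},\qquad\text{so that}\qquad\frac{W}{\bar vK}\le L\le\frac I{\delta K}.$$

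A transition changes $W$ by a *gain* $g\in[0,\bar v]$ from a new infection, minus a *loss* $l\in[0,1]$ from downloads by peers that were already infected. In a good state each trader downloads at rate at most $1+2\bar u/K\le1+\epsilon$. So losses accrue at mean rate at most $(1+\epsilon)L$.

On $\Omega$, the infected types $A$ contribute at most $\delta^{-2}W/M\le\epsilon$ to $\Psi(B,\pi)$. The types without piece one therefore contribute at least $1+3\epsilon$. This has two consequences on $\Omega$.

- Trades produce gains at mean rate at least $(1+3\epsilon)L$.
- We have $\sum_{A\not\ni1}\pi(A)v(|A|+1)\ge\delta^2$. So the seed produces gains at mean rate at least $\theta U_s\delta^2/K$.

Let $\phi$ be a smooth, increasing, concave function on $[0,\infty)$ with $-\phi''\le\gamma\phi'$. Then
$$\phi(W+g-l)-\phi(W)\ge\phi'(W)\big(e^{-\gamma\bar v}g-e^\gamma l\big).$$
With $Q$ denoting the generator of the young process, it follows that
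$$Q\phi(W)\ge\begin{cases}\dfrac{\phi'(W)}K\Big(\dfrac{\epsilon W}{\bar v}+\dfrac{\theta\delta^2U_s}2\Big)&\text{on }\Omega,\\[2ex]-\dfrac{4\phi'(W^*)\,I}{\delta K}&\text{in the other good states},\\[2ex]-2\phi'(0)(Y+U_s)&\text{in all remaining states}.\end{cases}$$

The jump rate and $\phi(W)$ grow at most linearly in $Y$, which has finite moments. So $E[Q\phi(W)]=0$ in equilibrium. Applying the Cauchy–Schwarz inequality to the states that are not good, we obtain for large $\lambda$

$$E\Big[\phi'(W)\Big(\frac{\epsilon W}{\bar v}+\frac{\theta\delta^2U_s}2\Big);\ \Omega\Big]\le\frac4\delta\phi'(W^*)E[I]+\phi'(0)e^{-c\lambda/3}.\tag{15}$$

First take $\phi'(x)=e^{-\gamma x}$. Since $E[I]\le\lambda K/\mu$ and $W^*$ is proportional to $\lambda$, the right side of (15) is exponentially small. So there is $c_1>0$ such that $U_sP\{\Omega,W<1\}\le e^{-2c_1\lambda}$ for large $\lambda$. If $U_s\ge e^{-c_1\lambda}$, then
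$$P\{\Omega,W<1\}\le e^{-c_1\lambda}.$$

Next take $\phi'(x)=1/(1+\gamma x)$. Then (15) gives
$$\frac{\epsilon}{\bar v(1+\gamma)}P\{\Omega,W\ge1\}\le\frac{4E[I]}{\delta\gamma W^*}+e^{-c\lambda/3}.$$

Finally, $P\{W>W^*\}\le\bar vE[I]/W^*$ by Markov's inequality.

These three events cover the good states. Adding the three bounds shows that, for large $\lambda$,
$$\frac12\le C_2\frac{E[I]}{W^*},\qquad\text{where }C_2=\bar v+\frac{4\bar v(1+\gamma)}{\epsilon\delta\gamma}.$$
By (2),
$$\Gamma\ge\mu E[I]\ge\frac{\mu\epsilon\delta^2}{4C_2}\,K\lambda.$$
The constant $C_2$ does not depend on $K$. So $\Gamma>\lambda$ if $K$ was chosen large enough.

By Proposition III.1, there is therefore $\lambda_0$ such that the network is stable when $\lambda\ge\lambda_0$ and $e^{-c_1\lambda}\le U_s\le\lambda/(1-\theta)$. By Proposition II.2, it is also stable whenever $U_s>\lambda/(1-\theta)$. Choose $C\ge1$ with $Ce^{-c_1\lambda_0}\ge\lambda_0/(1-\theta)$. Then $U_s\ge Ce^{-c_1\lambda}$ implies stability for every $\lambda>0$. This proves Proposition II.1(ii).

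## VII. Generalization and Discussion

### A. General peer selection policies

Proposition II.1(ii) holds for any $\theta\in(0,1)$, however small. It fails for $\theta=0$, and no other rule for the trades can rescue it.

**Proposition VII.1.** *Let arrivals, departures and uniform random contacts at rate $\mu>0$ be as in Section II, and let the seed choose uniformly among all peers. Allow any piece selection policy that transfers a useful piece whenever there is one. Replace the trades by arbitrary additional uploads between peers, made by each peer with intensity at most a fixed constant. The piece selection and the additional uploads may depend on the entire history. If $\lambda>U_s$, then $N\to\infty$ with probability one.*

**Proof.** Rescale time so that each peer uploads with total intensity at most one. The cycle construction and Lemma III.2 use only this bound, the uniform random contacts, and the ability of the seed to serve any peer. They therefore apply here, uniformly in the past.

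Consider a cycle that starts from $n$ one-club peers, and let $\sigma$ be its length. During the cycle the seed picks young peers with intensity at most $2U_sY/n$. So with probability $1-O(1/n)$, it picks no young peer and the cycle is not aborted. In that case no peer in the network holds the missing piece during the cycle. Then $\xi_n$ equals the number of arrivals minus the number of seed uploads.

By optional stopping, the moment bounds on $J$, and the Cauchy–Schwarz inequality,
$$E[\xi_n]=(\lambda-U_s)E[\sigma]+O(n^{-1/2}).$$
Also, $\lambda E[\sigma]$ is the mean number of arrivals in the cycle, which is at least $1-O(1/n)$. Hence $\liminf_nE[\xi_n]\ge1-U_s/\lambda>0$, and Lemma III.2 applies. $\square$

This covers forms of tit-for-tat with memory or persistent partners. It also covers the suggestion in [6] that young peers contact infected peers preferentially. Under the stated assumptions, neither raises the threshold.

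The reason is that an infection among the young peers eventually dies out, and a uniform seed restarts it at a rate that vanishes as the club grows. With $\theta>0$, that rate does not depend on the size of the club.

### B. Piece selection

In [6], the stability threshold is the same for all useful piece selection policies. This insensitivity is lost once there are trades. Suppose $0<\beta<6/\pi^2$, $\theta\in(0,1)$ and $K$ is large. Random useful selection then needs a seed rate proportional to $\lambda$, whereas rarest first with a single sample needs only an exponentially small one.

Legout et al. [10] concluded from measurements that rarest first and tit-for-tat together are enough in practice. Proposition II.1 gives a model in which the combination succeeds although either mechanism alone can fail.

### C. Stability is not monotone in the arrival rate

Assume the hypotheses of Proposition II.1(ii), with $K$ large. Let $C$ be the constant of Proposition II.2, and fix $U_s<e^{-2C}$. The network is stable for $\lambda<(1-\theta)U_s$, unstable for $\lambda=1$, and stable again for all sufficiently large $\lambda$. With a weak seed, a very popular file is stable while a moderately popular one is not.

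### D. Scope of the model

The model assumes that traders can be sampled directly, for example from a list kept by the tracker. This assumption matters. If partners were drawn from all peers, as in [7], then in the limit of a large club every meeting would be with a club member, and no young peer would infect another.

BitTorrent devotes three of its four upload slots to tit-for-tat [10], and $3/4>6/\pi^2$. However, it keeps no list of traders, so our results do not assert that BitTorrent is stable.

We have not treated the borderline case $\beta=6/\pi^2$. The proofs also give no explicit value for the required number of pieces, and no bound on the mean download time beyond its finiteness.

## VIII. Appendix

### A. Busy periods of an $M/GI/\infty$ queue

**Lemma VIII.1.** *Consider a stationary $M/GI/\infty$ queue with arrival rate $\lambda$ and Gamma$(K-1,\alpha)$ service times. For each $r\ge1$ there is $C=C(K,\alpha,r)$ such that, for all $t>0$, the queue is nonempty throughout $[0,t]$ with probability at most $e^{C(\lambda+1)}t^{-r}$. In particular, busy periods have finite moments of all orders.*

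**Proof.** Let $p\in(0,1)$ be the probability that a service time is at most one. A service consists of $K-1$ exponential phases. So, given the past, a queue with at most $n$ customers is empty one time unit later with probability at least $e^{-\lambda}p^n$.

The number of customers is Poisson with mean at most $\lambda K/\alpha$. It therefore exceeds $n$ with probability at most $e^{s\lambda K/\alpha}s^{-n}$, for any $s\ge1$.

Take $s=p^{-2r-2}$ and $t_n=\lceil e^\lambda p^{-2n}\rceil$, and observe the queue at integer times. It is nonempty throughout $[0,t_n]$ with probability at most
$$t_ne^{s\lambda K/\alpha}p^{(2r+2)n}+\exp(-p^{-n})\le e^{C'(\lambda+1)}p^{2rn}.$$
If $t_n\le t<t_{n+1}$, then $p^{2n}\le2e^\lambda p^{-2}/t$, which gives the bound. For $t<t_0$ the bound is trivial once $C$ is large.

For the last statement, note that with positive probability the queue is empty at time zero and a busy period starts in $[0,1]$. If that period lasts longer than $t$, the queue is nonempty throughout $[1,t]$. $\square$

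### B. Proof of Lemma IV.1

The argument is a standard compactness argument for density-dependent Markov processes; compare [1] and [9].

By (5), fluid paths have $m\le K/\mu$. They are uniformly Lipschitz, and a locally uniform limit of fluid paths is a fluid path. So $\mathcal Z$ is compact.

For an integer $T\ge1$, call a trajectory of the young process on $[-T,T]$ *$T$-regular* if the following hold.

- $Y\le(2K/\mu+2)\lambda$ throughout.
- For each of the finitely many kinds of transition of the traders, the count since time $-T$ stays within $\lambda/T$ of its integrated intensity.

Consider the stationary process. The first condition fails with probability exponentially small in $\lambda$, by Poisson tail bounds for $Y^*$ at integer times and for the arrivals in unit intervals. While it holds, all intensities are at most a constant times $\lambda$. So the second condition also fails with exponentially small probability, by the exponential martingale inequality for counting processes. Both bounds are uniform in $u\le\bar u$.

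It remains to find $T$ such that, for all $\lambda\ge T$, every $T$-regular trajectory has $(u,\mathbf y(0)/\lambda)$ within $\epsilon$ of $\mathcal Z$. Suppose there is no such $T$, and pick a counterexample for each $T$. The rescaled trajectories are bounded, and are within $O(1/T)$ of uniformly Lipschitz functions. Along a subsequence, $u$ converges and the trajectories converge locally uniformly to a bounded Lipschitz function $z\ge0$ on $\mathbb R$.

Let $w=\sum_A(K-1-|A|)z_A$, so that $m\le w\le(K-1)m$. The traders download at total rate at most $M+\theta U_s$. Hence, almost everywhere,
$$\dot w\ge K-1-m-\bar u\ge K-1-\bar u-w.$$
A nonnegative function on all of $\mathbb R$ with this property satisfies $w\ge K-1-\bar u$. Since $K\ge2\bar u+1$, it follows that $m\ge1/2$.

The rescaled transition rates are continuous where $m>0$, so $z$ solves (3). Thus $z$ is a fluid path and the limit of $(u,\mathbf y(0)/\lambda)$ lies in $\mathcal Z$. This is a contradiction. $\square$

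### C. Sources of the drift arguments

The state-dependent sampling in the proof of Proposition III.1 is the multistep form of the Foster–Lyapunov criterion [8]. The use of $1/n$ as a supermartingale in Lemma III.2 is a classical test for transience, going back to Lamperti.
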